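# Censored Selection Models with an Unknown Measure of Sorting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distribution regression models of sample selection assume that an instrument does not affect a local Gaussian correlation. That correlation is one of many measures of association in a $2\times2$ table, and other measures lead to other latent outcome distributions. This paper asks whether the measure must be known. If the exclusion is imposed at a single selection threshold, leaving the measure unknown can destroy identification of every quantile, even in the Heckman model. A censored selection rule changes the answer. When sorting varies with the threshold, a continuous instrument of arbitrarily small range identifies the latent distribution in the local Gaussian model against all symmetric measures of association. Quantiles are also identified on an open and dense set of smooth models whose measure need not be Gaussian. The problem is well posed, and the quantiles can be estimated at the parametric rate.

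## 1 Introduction

Offered wages are observed only for people who work. Heckman (1974) recovered their distribution by assuming joint normality. Chernozhukov, Fernández-Val and Luo (2025) (CFL) write an arbitrary joint distribution as a Gaussian one with a point-specific correlation. They assume that an instrument affects neither offered wages nor this local correlation. Fernández-Val and Hong (2025) (FH) extend the approach to data on hours of work. They find that the local correlation, which they call sorting, differs across hours thresholds. In their analysis hours enrich the description of sorting but do not help identify wages.

The Gaussian representation is free of assumptions, but the exclusion restriction built on it is not. The local correlation is Pearson's (1900) tetrachoric correlation of the table formed by an hours threshold and a wage threshold. One could instead exclude the instrument from the odds ratio of that table, and would generally obtain a different wage distribution. Economic theory offers little guidance on this choice.

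I ask what is identified if the instrument is excluded from *some* measure of association, which the researcher does not know. The measure need only be continuous, increasing in the joint probability, zero under independence, and symmetric in the two variables and their complements. There are three findings.

First, one threshold is not enough. In a Heckman model with nonzero correlation and employment rates bounded away from one and above one half, no quantile of offered wages is identified (Theorem 1).

Second, heterogeneity in sorting restores identification. Suppose the exclusion holds near a threshold that a fraction $\tau$ of the population exceeds, and sorting varies with the threshold there. Then the $\tau$ and $1-\tau$ quantiles are identified. Using all thresholds gives the whole distribution once the employment rate exceeds one half. This holds when the true measure is the Gaussian one (Theorem 2), and the quantile result holds generically among smooth models (Theorem 3).

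Third, the quantiles are Lipschitz functions of the observable probabilities (Theorem 3) and have $\sqrt n$-consistent, asymptotically normal estimators (Theorem 4).

The argument rests on a comparison that needs no functional form. If the hours rank in one table equals the wage rank in another, and conversely, every symmetric measure orders the two tables in the same way. By moving the threshold and the instrument, one can arrange three such comparisons in a cycle. A wrong guess about the wage ranks makes the cycle intransitive.

**Literature Review.** CFL and FH take the Gaussian measure as known. So do Chen, Liu and Zhang (2025), who impose the sorting exclusion at every threshold and drop the outcome exclusion. Han and Vytlacil (2017) and Chernozhukov, Fernández-Val, Han and Wüthrich (2026) allow other known copula families. The latter point out that their restriction is specific to the family chosen.

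Two approaches do without a known family. Fernández-Val, van Vuuren and Vella (2018) need an instrument with large support to reach the full population. Arellano and Bonhomme (2017) extrapolate an analytic copula, which is an ill-posed problem, as CFL observe. Neither device is used here. Kim (2026) uses ordered selection with an unknown control function to identify the coefficients of a linear conditional mean. Honoré, Kyriazidou and Udry (1997) use symmetry of the error distribution in censored selection models, whereas I impose no symmetry on the distribution of hours and wages. The cycle below is modeled on the closure conditions of web geometry and additive utility theory (Blaschke and Bol, 1938; Debreu, 1960).

**Outline.** Section 2 studies identification, Section 3 studies estimation, and Section 4 concludes. The Supplementary Material (SM) contains the proofs.

## 2 Identification with an Unknown Measure

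### 2.1 Local Representations

Let $S^*$ be desired hours and $Y^*$ the offered wage, with distribution function $F$ and quantile function $Q$. We observe a scalar instrument $Z$, hours $S=\max(S^*,0)$, and $Y=Y^*$ when $S>0$. Covariates are held fixed. The *observables* are $g=(p,q)$, where
$$p(s,z)=\Pr(S>s\mid Z=z),\qquad q(s,y,z)=\Pr(S>s,\,Y\le y\mid Z=z).$$

A $2\times2$ table with positive cells is described by two margins and a joint probability, that is, by a point of
$$\mathcal T=\{(u,v,c):\max(0,u+v-1)<c<\min(u,v)\}.$$
A *measure* is a continuous function $\Theta:\mathcal T\to\mathbb R$ that is strictly increasing in $c$, vanishes at $c=uv$, and satisfies
$$\Theta(u,v,c)=\Theta(v,u,c)=\Theta(1-u,1-v,1-u-v+c).\tag{1}$$
Examples are the log odds ratio, the phi coefficient, and the tetrachoric correlation $r$, defined by $c=\Phi_2(\Phi^{-1}(u),\Phi^{-1}(v);r)$. The sorting parameter of FH is $\rho_z(s,y)=-r(p(s,z),F(y),q(s,y,z))$.

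Fix sets $\mathcal S\subset[0,\infty)$, $\mathcal Y$ and $\mathcal Z$. Put $\mathcal W=\mathcal S\times\mathcal Y\times\mathcal Z$ and $\mathcal P=p(\mathcal S\times\mathcal Z)$.

**Assumption 1 (Exclusion Restrictions).**

1. *Outcome exclusion:* $Y^*$ is independent of $Z$, and $F$ is continuous.
2. *Sorting exclusion:* on $\mathcal W$ the tables $(p,F,q)$ lie in $\mathcal T$, and for some measure $\Theta$ and some function $\theta$,
$$\Theta(p(s,z),F(y),q(s,y,z))=\theta(s,y).$$

A *structure* is a law of $(S^*,Y^*)$ given $Z$, together with a measure, that satisfies Assumption 1. A *rival* is any structure that gives the observed variables the same law as the true one. A parameter is identified if all rivals agree on it. A rival may use any measure.

Replacing $Y^*$ by $-Y^*$ and $\Theta$ by $-\Theta(u,1-v,u-c)$ maps structures to structures, by (1), and leaves $r$ unchanged. This *reflection* turns results about the $\tau$ quantile into results about the $1-\tau$ quantile.

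### 2.2 Failure of Identification under Constant Sorting

Suppose first that sorting does not vary over $\mathcal S$. This is automatic under binary selection, where $\mathcal S=\{0\}$.

**Theorem 1 (Non-identification).** *Let Assumption 1 hold with $\Theta=r$, $\mathcal Y=\mathbb R$, $\mathcal Z$ the support of $Z$, $F$ strictly increasing, and $\theta(s,y)=\theta(y)$ continuous. Let $\mathcal P$ lie in a compact interval $\mathcal K\subset(0,1)\setminus\{1/2\}$. Suppose that $\Pr(S=0\mid Y^*=y,Z=z)$ is bounded away from zero on compact sets of $y$, uniformly in $z$. Then $Q(\tau)$ is not identified if $\theta(Q(\tau))\ne0$ and either*

*(a) $\tau\notin\mathcal K\cup(1-\mathcal K)$, or*

*(b) $\theta$ is constant.*

Case (b) includes the Heckman model, and the instrument may be continuous. In that model the choice of measure is an identifying assumption for every quantile.

### 2.3 Identification via Heterogeneous Sorting

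**Assumption 2 (Relevance and Heterogeneity).** The sets $\mathcal S$, $\mathcal Y$ and $\mathcal Z$ are open intervals, the functions $p,q,F,\theta$ are continuously differentiable, and on $\mathcal W$:

1. *Relevance:* $\partial_zp\neq0$.
2. *Non-degeneracy:* $\partial_yq>0$.
3. *Heterogeneous sorting:* for each $y$, the function $s\mapsto\theta(s,y)$ is not constant on any interval.

The interval $\mathcal Z$ may be arbitrarily short. Relevance makes $\mathcal P$ open. Since $F-q(s,\cdot,z)$ is nondecreasing, non-degeneracy gives $F'>0$.

To obtain a restriction that does not involve $\Theta$, choose ranks $\mathbf u=(u_1,u_2,u_3)$, candidate quantiles $\mathbf y=(y_1,y_2,y_3)$, and a threshold $s_2=s$. Write $q_{ij}=q(s_i,y_i,z_{ij})$. Consider the following eight equations in the two thresholds $s_1,s_3$ and the six instrument values $z_{ij}$, $i\neq j$:
$$p(s_i,z_{ij})=u_j\quad(i\ne j),\qquad q_{12}=q_{21},\qquad q_{23}=q_{32}.\tag{2}$$
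At a solution, define the *gap* $\Delta=q_{13}-q_{31}$. It depends only on observables.

**Lemma 1 (Closure).** *In any structure, if $F(y_i)=u_i$ for $i=1,2,3$, then every solution of (2) in $\mathcal W$ has $\Delta=0$.*

To see this, note that $\theta(s_i,y_i)=\Theta(u_j,u_i,q_{ij})$. By symmetry and strict monotonicity, $q_{ij}=q_{ji}$ holds if and only if $\theta(s_i,y_i)=\theta(s_j,y_j)$. Two of these equalities imply the third.

It remains to show that false quantiles leave a gap. Put $\beta=r/\sqrt{1-r^2}$. Call a measure *regular* if
$$\Theta=A+\epsilon\beta,$$
where $\epsilon>0$ and $A$ is a polynomial with $\partial_cA\ge0$ on $\mathcal T$. Excluding the instrument from $\beta$ is the same as excluding it from $r$, so $A=0$ is the local Gaussian model. The polynomial term will make the class dense. Reflection preserves regularity.

**Theorem 2 (Identification).** *Let the true structure satisfy Assumptions 1 and 2 with a regular measure. Then the wage distribution $\tilde F$ of any rival satisfies*
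$$\tilde F(y)=F(y)\quad\text{for every }y\in\mathcal Y\text{ with }\tilde F(y)\in\mathcal P\cup(1-\mathcal P).$$
*In particular, if $\mathcal Y=\mathbb R$, then $Q(\tau)$ is identified for all $\tau\in\mathcal P\cup(1-\mathcal P)$. If also $\mathcal P\supset(0,1/2]$, then $F$ is identified.*

The last condition holds when $\mathcal S=(0,\infty)$ and the employment rate exceeds one half for some $z\in\mathcal Z$. Once $F$ is identified, so is FH's sorting function $\rho_z(s,y)$.

For an example, let $Z$ be bounded and positive, let $0<|\rho_0|<1$, and set
$$\Pr(S^*\le s,Y^*\le y\mid Z=z)=\Phi_2\big(s-z,\;y;\;\rho_0+\eta e^{-s^2-y^2}\big).$$
The mixed derivative is $\phi_2\cdot(1+O(\eta))$ uniformly, so this is a distribution for small $\eta$. For every small $\eta\ne0$, Theorem 2 identifies all of $F$. At $\eta=0$ the example is a Heckman model, and Theorem 1 applies on any range of thresholds for which $\mathcal P$ stays away from $0$, $1/2$ and $1$.

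**Remark 1 (Comparison with FH and with Arellano and Bonhomme).** FH need one threshold, a binary instrument and a known measure. Theorem 2 needs an interval of thresholds and a continuous instrument, and leaves the measure unknown. FH's application has a continuous instrument and omits it from the sorting equation at each threshold studied. Where hours bunch, Theorem 2 applies to the intervals between mass points.

Assumptions 1 and 2 also imply that the copula of $(S^*,Y^*)$ changes with $z$. Otherwise $\theta(s,y)$ would be a function of $(p(s,z),y)$, and varying $z$ would show it to be constant in $s$. The model is therefore not nested with that of Arellano and Bonhomme (2017), whose copula does not depend on the instrument. ∎

### 2.4 Stability and Generic Identification

The proof of Theorem 2 uses analyticity of the true measure. The next result shows that the conclusion survives without it.

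Let $\mathcal W$ be a product of bounded open intervals with $\overline{\mathcal S}\subset(0,\infty)$, and take all norms over $\mathcal W$. Fix $\tau$, a constant $L$ and a compact set $\mathcal Y_0\subset\mathcal Y$. Let $\mathcal M$ be the set of structures with $g$ continuous, $F$ $L$-Lipschitz on $\mathcal Y$, and $Q(\tau)\in\mathcal Y_0$. Measures in $\mathcal M$ are unrestricted.

Call a structure *smooth* if $\Theta$ is $C^\infty$ with $\partial_c\Theta>0$, and if, near $\overline{\mathcal W}$, the functions $p,q,F$ are $C^\infty$ and the joint density $-\partial_s\partial_yq$ is positive.

**Theorem 3 (Stability and Genericity).**

*(a) Let $g$ be the observables of a structure in $\mathcal M$ that has a regular measure, satisfies Assumption 2, and has $\tau\in\mathcal P\cup(1-\mathcal P)$. There are $\delta>0$ and $K<\infty$ such that any two structures in $\mathcal M$, with observables $g_1,g_2$ and $\|g_1-g\|_{C^1}<\delta$, satisfy*
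$$|Q_1(\tau)-Q_2(\tau)|\le K\|g_1-g_2\|_\infty .$$

*(b) Consider the smooth structures in $\mathcal M$ that satisfy Assumption 2 and have $\tau\in\mathcal P\cup(1-\mathcal P)$, with the $C^1$ distance between observables. Those with a regular measure are dense. Hence $Q(\tau)$ is identified within $\mathcal M$ on an open and dense subset.*

**Remark 2 (Exceptional Measures).** The closure condition does not suffice for every true measure. For the covariance $\Theta=c-uv$, the gap is
$$F(y_1)(u_3-u_2)+F(y_2)(u_1-u_3)+F(y_3)(u_2-u_1),$$
which cannot detect an affine distortion of the ranks. I do not characterize all such exceptions. ∎

## 3 Estimation and Inference

Let $\tau\in\mathcal P$; the case $1-\tau\in\mathcal P$ follows by reflection. Take $(s^*,z^*)$ with $p(s^*,z^*)=\tau$ and $\partial_s\theta(s^*,Q(\tau))\neq0$. A *design* consists of ranks $u_1<u_2=\tau<u_3$, a compact interval $I$ around $s^*$, and a ball $\mathcal B$ around $s_1=s_3=s^*$, $z_{ij}=z^*$ in which (2) is solved. The design does not change with $n$. The target is $\mathbf y^0=(Q(u_1),Q(u_2),Q(u_3))$.

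Let $k$ be a smooth, compactly supported kernel of order four. Put $G(x)=\int_{-\infty}^xk$ and $b_n=n^{-1/5}$.

**Algorithm 1 (Three-Step Closure Estimator).**

**Step 1.** Estimate $q$ by
$$\hat q(s,y,z)=\frac{\sum_lG\big(\frac{S_l-s}{b_n}\big)\,G\big(\frac{y-Y_l}{b_n}\big)\,k\big(\frac{Z_l-z}{b_n}\big)}{\sum_lk\big(\frac{Z_l-z}{b_n}\big)},$$
and estimate $p$ by the same formula without the wage factor. For large $n$, nonworkers contribute zero to the numerator.

**Step 2.** Among structures in $\mathcal M$ whose three quantiles lie in $\mathcal Y_0$, choose one that minimizes the uniform distance of its observables from $\hat g=(\hat p,\hat q)$, up to $1/n$. Call its quantiles $\check{\mathbf y}$.

**Step 3.** Compute the gap $\hat\Delta(\mathbf y;s)$ from $\hat g$. With $\hat J(s)=\partial_{\mathbf y}\hat\Delta(\check{\mathbf y};s)$, set
$$\hat{\mathbf y}=\check{\mathbf y}-\Big(\int_I\hat J\hat J'\,ds\Big)^{-1}\int_I\hat J(s)\,\hat\Delta(\check{\mathbf y};s)\,ds.$$

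**Assumption 3 (Sampling).** The observations $W_l=(S_l,Y_l,Z_l)$, $l=1,\dots,n$, are i.i.d. from a smooth structure in $\mathcal M$ with $Q(\tau)$ interior to $\mathcal Y_0$. Near $\overline{\mathcal Z}$, the instrument has a positive $C^\infty$ density $f$.

**Theorem 4 (Asymptotic Normality).** *Let Assumptions 1–3 hold with a regular measure. For every sufficiently local design, in the sense of Lemma 3 of the SM, there is a bounded function $\psi$ with mean zero such that*
$$\sqrt n(\hat{\mathbf y}-\mathbf y^0)=\frac1{\sqrt n}\sum_{l=1}^n\psi(W_l)+o_P(1)\rightsquigarrow N(0,\mathrm E[\psi\psi']).$$
*Given the design, the same holds at every smooth structure in $\mathcal M$ that is close enough in $C^1$ distance.*

Not knowing the measure therefore costs nothing in the rate of convergence. The theorem takes the design as given and says nothing about finite samples. Step 2 is an infinite-dimensional minimization, and the variance may be large when the instrument has a short range.

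## 4 Conclusion

Under binary selection, the Gaussian form of the local correlation is an identifying assumption. Under censored selection it can be removed, given a continuous instrument and sorting that varies with hours. Variation in sorting of the kind FH report is thus itself a source of identification.

# Supplementary Material

## A Proofs

### A.1 Notation and Auxiliary Results

Let $\Lambda=\Phi/\phi$. This function is strictly increasing, with $\log\Lambda(x)\sim x^2/2$ as $x\to\infty$ and $\Lambda(x)\sim1/|x|$ as $x\to-\infty$. We use
$$\partial_r\Phi_2(a,b;r)=\phi_2(a,b;r),\qquad \partial_b\Phi_2(a,b;r)=\sqrt{1-r^2}\;\phi_2(a,b;r)\,\Lambda\Big(\frac{a-rb}{\sqrt{1-r^2}}\Big).\tag{3}$$
The first identity is Plackett's (1954), and the second follows by conditioning.

A regular measure is analytic, has $\partial_c\Theta>0$, and takes every real value for each pair of margins. Let $C(u,v;t)$ solve $\Theta(u,v,C)=t$. Then $C$ is analytic and symmetric in $(u,v)$, with $C_t>0$ and $C\uparrow\min(u,v)$ as $t\to\infty$. Since $A$ is bounded, $\beta\sim t/\epsilon$ along this limit.

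Let $a=\Phi^{-1}(u)\ne b=\Phi^{-1}(v)$. Integrating the first identity in (3) from $r$ to $1$, with the substitution $x=\xi/\sqrt{1+\xi^2}$, gives
$$\min(u,v)-C=\frac1{2\pi}\int_\beta^\infty\exp\Big\{-\frac{(a-b)^2(1+\xi^2)}2-\frac{ab}{1+x}\Big\}\frac{d\xi}{1+\xi^2}.$$
Therefore
$$\log\{\min(u,v)-C(u,v;t)\}\sim-\frac{(a-b)^2t^2}{2\epsilon^2}\qquad(t\to\infty).\tag{4}$$

For $\mathbf u,\mathbf h\in(0,1)^3$, consider the equations
$$C(u_j,h_i;t_i)=C(u_i,h_j;t_j).\tag{$E_{ij}$}$$
Set $t_2=t$, solve $(E_{12})$ and $(E_{23})$ for $t_1$ and $t_3$, and define
$$D(\mathbf u,\mathbf h;t)=C(u_3,h_1;t_1)-C(u_1,h_3;t_3).$$
The values of $t$ for which this is possible form an open interval. On it, $t_1$ and $t_3$ are increasing and analytic in $t$, and $D$ is analytic. Also $D(\mathbf u,\mathbf u;\cdot)\equiv0$ on $\mathbb R$.

**Lemma 2 (Rigidity).** *Let $\Theta$ be regular and $u_1<u_2<u_3$.*

*(i) If $h_1<h_2<h_3$, and either $u_3<h_1$ or $h_3<u_1$, then $D(\mathbf u,\mathbf h;\cdot)$ does not vanish identically on any open interval.*

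*(ii) The three components of $t\mapsto\partial_{\mathbf h}D(\mathbf u,\mathbf u;t)$ are linearly independent on every open interval.*

*Proof.* (i) Suppose it does. By analyticity, all three equations $(E_{ij})$ hold on the whole domain of $D$. As $t$ increases to the upper end of the domain, each $t_i$ increases to a limit $\bar t_i\le\infty$. The limits are not all finite, since otherwise the endpoint would belong to the domain.

If $\bar t_i=\infty$, then $(E_{ij})$ gives $\min(u_j,h_i)\le\min(u_i,h_j)$ for both $j\neq i$. When $u_3<h_1$ this says $u_j\le u_i$, so $i=3$. When $h_3<u_1$ it says $h_i\le h_j$, so $i=1$. Thus exactly one limit $\bar t_i$ is infinite.

Let $j,k$ be the other two indices, and put $e_j=\min(u_j,h_i)-C(u_j,h_i;t_i)$. Write $\asymp$ for a ratio bounded away from zero and infinity. By $(E_{ij})$ and its limit,
$$e_j=C(u_i,h_j;\bar t_j)-C(u_i,h_j;t_j)\asymp\bar t_j-t_j,$$
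because $C_t$ is positive and continuous at the finite point $\bar t_j$. Likewise $e_k\asymp\bar t_k-t_k$. The same reasoning applied to $(E_{jk})$ gives $\bar t_j-t_j\asymp\bar t_k-t_k$. Hence $e_j\asymp e_k$.

However, $u_j$ and $u_k$ are distinct and lie on the same side of $h_i$. By (4), $\log e_j$ and $\log e_k$ are asymptotic to different multiples of $t_i^2$. This is a contradiction.

(ii) Let $R_{ij}=(C_v/C_t)(u_j,u_i;t)$. At $\mathbf h=\mathbf u$ all $t_i$ equal $t$, and differentiating $(E_{ij})$ gives $dt_i+R_{ij}\,dh_i=dt_j+R_{ji}\,dh_j$. With $dt_2=0$, this yields
$$\partial_{\mathbf h}D=C_t(u_1,u_3;t)\,\big(R_{13}-R_{12},\;R_{21}-R_{23},\;R_{32}-R_{31}\big).$$
Put $a_i=\Phi^{-1}(u_i)$. Since $C_v/C_t=-\partial_v\Theta$ and $d\beta/dr=(1-r^2)^{-3/2}$, (3) gives
$$R_{ij}=\frac{\epsilon(1+\beta^2)}{\phi(a_i)}\,\Lambda\Big(\frac{a_j-ra_i}{\sqrt{1-r^2}}\Big)+O(1).$$
As $t\to\infty$, the argument of $\Lambda$ is asymptotic to $(a_j-a_i)t/\epsilon$. Therefore
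$$\log R_{ij}\sim\frac{(a_j-a_i)^2t^2}{2\epsilon^2}\quad(j>i),\qquad R_{ij}\sim\frac{t}{\phi(a_i)(a_i-a_j)}\quad(j<i).$$
The three differences thus grow like $R_{13}$, like $-R_{23}$, and like a positive multiple of $t$. These orders of growth are distinct, so the differences are linearly independent on $\mathbb R$. By analyticity they are independent on every open interval. ∎

In Lemmas 3 and 4, $g$ and $F$ belong to a structure that satisfies Assumption 2 with a regular measure.

Given $u^*\in\mathcal P$ and $y^*\in\mathcal Y$, the set of $s$ with $u^*\in p(s,\mathcal Z)$ is open and nonempty. By Assumption 2(3) there is $(s^*,z^*)$ with $p(s^*,z^*)=u^*$ and $\partial_s\theta(s^*,y^*)\ne0$. System (2) holds at the *base point* $u_i=u^*$, $y_i=y^*$, $s_i=s^*$, $z_{ij}=z^*$.

**Lemma 3 (Local Solution).** *There are a ball $\mathcal B$ around the base value of the unknowns, a compact neighborhood $\mathcal N$ of the base value of $(\mathbf u,\mathbf y,s)$, and constants $\delta,K>0$ such that the following hold on $\mathcal N$.*

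*(i) If $\|g_1-g\|_{C^1}<\delta$, system (2) for $g_1$ has a unique solution in $\mathcal B$. The solution and its gap $\Delta_{g_1}$ are $C^1$ in $(\mathbf u,\mathbf y,s)$, and converge in $C^1$ to those of $g$ as $\|g_1-g\|_{C^1}\to0$.*

*(ii) $\Delta_g=D(\mathbf u,\mathbf h;\theta(s,y_2))$ with $h_i=F(y_i)$, and $\partial_s\theta(s,y_2)\neq0$.*

*(iii) Let $g_1$ be as in (i). If a structure has continuous observables $g_2$ with $\|g_2-g_1\|_\infty<\delta$, and its wage distribution satisfies $F_2(y_i)=u_i$ for all $i$, then $|\Delta_{g_1}|\le K\|g_2-g_1\|_\infty$.*

*Proof.* The first six equations in (2) determine the $z_{ij}$ locally, because $\partial_zp\ne0$. After substitution, $q_{ij}=C(u_j,h_i;t_i)$ with $t_i=\theta(s_i,y_i)$. The last two equations become $(E_{12})$ and $(E_{23})$. Their Jacobian in $(s_1,s_3)$ is diagonal, with entries $\pm C_t\,\partial_s\theta\ne0$. The full Jacobian is therefore nonsingular at the base point, and the implicit function theorem gives (i) and (ii).

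For (iii), write the two systems as $H_1(x)=0$ and $H_2(x)=0$, and put $d=\|g_2-g_1\|_\infty$. The map $H_1$ has a Lipschitz inverse on a ball around zero, with radius and constant uniform over $\mathcal N$ and $g_1$. Also $|H_1-H_2|=O(d)$. Hence the continuous map
$$x\mapsto H_1^{-1}\big(H_1(x)-H_2(x)\big)$$
sends a closed ball of radius $O(d)$ around $H_1^{-1}(0)$ into itself. By Brouwer's theorem it has a fixed point, which solves $H_2=0$. By Lemma 1 the gap of $g_2$ vanishes there. Replacing $g_2$ by $g_1$ and moving to $H_1^{-1}(0)$ changes the gap by $O(d)$. ∎

**Lemma 4 (Limits).** *Let a sequence of structures have continuous observables $g_n$ with $\|g_n-g\|_\infty\to0$, and suppose $F_n\to\tilde F$ uniformly on $\mathcal Y$. Then $\tilde F(y^*)=F(y^*)$ for every $y^*\in\mathcal Y$ with $\tilde F(y^*)\in\mathcal P$.*

*Proof.* Each $F_n-q_n(s,\cdot,z)$ is nondecreasing, so $\tilde F-q(s,\cdot,z)$ is too. Thus $\tilde F$ is continuous and strictly increasing on $\mathcal Y$.

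Suppose $u^*=\tilde F(y^*)\in\mathcal P$ differs from $F(y^*)$. Take $y_1<y_2<y_3$ close to $y^*$, and put $u_i=\tilde F(y_i)$ and $h_i=F(y_i)$. These satisfy the conditions of Lemma 2(i). Apply Lemma 3(iii) with $g_1=g$, $g_2=g_n$ and ranks $F_n(y_i)$, and let $n\to\infty$. By Lemma 3(ii), $D(\mathbf u,\mathbf h;\theta(s,y_2))=0$ for all $s$ near $s^*$. These values of $\theta$ fill an interval, contradicting Lemma 2(i). ∎

### A.2 Proof of Theorem 1

**Step 1 (Rival distribution).** Let $\mathcal J\subset(0,1)$ be a compact interval with $\tau$ in its interior on which $\theta\circ Q\neq0$. Let $h$ be a smooth increasing bijection of $[0,1]$ that equals the identity outside $\mathcal J$, is $C^1$-close to the identity, and has $h(\tau)\ne\tau$. Set $\tilde F=h^{-1}\circ F$, so that $\tilde Q(\tau)=Q(h(\tau))\neq Q(\tau)$.

The function $\tilde F-q(0,\cdot,z)$ has density
$$(h^{-1})'(F(y))-\Pr(S>0\mid Y^*=y,Z=z)\ge0$$
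with respect to $F$, and its total mass is $1-p(0,z)$. Assign these wages to the nonworkers and leave the workers unchanged. The observed law is the same, and outcome exclusion holds with $\tilde F$.

The new tables have the form $(u,v,c(u,v))$, with $u\in\mathcal K$, $v=\tilde F(y)$ and
$$c(u,v)=\Phi_2\big(\Phi^{-1}(u),\Phi^{-1}(h(v));\theta(y)\big).$$
For $h$ close to the identity they lie in $\mathcal T$. Their tetrachoric correlation is $e^{\ell(u,v)}\theta(y)$, where $\ell$ is continuous on the strip $\mathcal K\times[0,1]$ and vanishes for $v\notin\mathcal J$.

**Step 2 (Rival measure).** Put $r_0=\theta(Q(\tau))$. The function
$$\tilde\Theta=\operatorname{sign}(r)\,e^{\kappa(u,v)}\,|r/r_0|^{\alpha(u,v)}$$
is a measure whenever $\alpha>0$ and $\kappa$ are continuous and invariant under $(u,v)\mapsto(v,u)$ and $(u,v)\mapsto(1-u,1-v)$.

Because $\mathcal K\cap(1-\mathcal K)=\emptyset$, the group generated by these maps relates points of the strip only within the two squares $\mathcal K\times\mathcal K$ and $\mathcal K\times(1-\mathcal K)$. It therefore suffices to define $\alpha$ and $\kappa$ on the strip, invariantly on each square. They then extend to the images of the strip by invariance, and to $[0,1]^2$ by applying Tietze's theorem to $\log\alpha$ and $\kappa$ and averaging over the group.

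In case (a), take $\mathcal J$ disjoint from $\mathcal K\cup(1-\mathcal K)$, and set $\alpha=1$ and $\kappa=-\ell$. Both are constant on the squares. On the new tables $\tilde\Theta=\theta(y)/|r_0|$, which does not depend on $z$.

In case (b), by (a) and reflection we may assume $\tau\in\mathcal K$. Take $\mathcal J$ with $\mathcal K$ in its interior and $1/2\notin\mathcal J$. Choose $h(v)=\Phi(\Phi^{-1}(v)+\eta)$ on $\mathcal K$, with $\eta>0$ small. For $u,v\in\mathcal K$ with normal scores $a,b$, let $m=(a+b+\eta)/2$ and $\gamma(x)=\Phi_2(m-x,m+x;r_0)$. Then
$$c(u,v)-c(v,u)=\gamma\Big(\frac{b-a+\eta}2\Big)-\gamma\Big(\frac{b-a-\eta}2\Big).$$
The function $\gamma$ is even, and (3) gives $\gamma'(x)<0$ for $x>0$. Hence this difference, divided by $b-a$, is negative and extends continuously to the diagonal with value $\gamma'(\eta/2)<0$.

Since $r$ is symmetric in its margins and $\partial_cr>0$, there is a sign $\varsigma\in\{-1,1\}$ such that
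$$\alpha(u,v)=\frac{\varsigma\,(v-u)}{\ell(u,v)-\ell(v,u)}$$
extends to a positive, continuous, symmetric function on $\mathcal K\times\mathcal K$. Extend it continuously and positively to the strip, with $\alpha=1$ on the other square. Let $\lambda$ be continuous with $\lambda(v)=\varsigma v$ on $\mathcal K$ and $\lambda=0$ on $1-\mathcal K$. Set $\kappa=\lambda(v)-\alpha\ell$.

Then $\kappa$ is symmetric on the first square and zero on the second. On the new tables $\tilde\Theta=\operatorname{sign}(r_0)e^{\lambda(v)}$, which does not depend on $z$. ∎

### A.3 Proof of Theorem 2

Apply Lemma 4 to the constant sequence formed by the rival. This covers $\tilde F(y)\in\mathcal P$, and reflection covers $\tilde F(y)\in1-\mathcal P$. If $\mathcal Y=\mathbb R$, take $y=\tilde Q(\tau)$ to get $F(\tilde Q(\tau))=\tau$, so that $\tilde Q(\tau)=Q(\tau)$. If $\mathcal P\supset(0,1/2]$, this applies to every $\tau\in(0,1)$. ∎

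### A.4 Proof of Theorem 3

(a) By reflection, assume $\tau\in\mathcal P$. If the claim fails, there are pairs of structures in $\mathcal M$ with
$$\|g_{1n}-g\|_{C^1}\to0,\qquad|Q_{1n}(\tau)-Q_{2n}(\tau)|>n\,d_n,\qquad d_n=\|g_{1n}-g_{2n}\|_\infty.$$
Since $\mathcal Y_0$ is bounded, $d_n\to0$. By the Arzelà–Ascoli theorem, pass to a subsequence along which both wage distributions converge uniformly on $\mathcal Y$ and both $\tau$ quantiles converge in $\mathcal Y_0$. Each limit distribution equals $\tau$ at its limit quantile. By Lemma 4 and the openness of $\mathcal P$, both limits agree with $F$ near $Q(\tau)$.

Use Lemma 3 at $u^*=\tau$, $y^*=Q(\tau)$. Fix $u_1<u_2=\tau<u_3$ close together and a short interval $I$ around $s^*$. The two vectors of $\mathbf u$-quantiles, $\mathbf y_{1n}$ and $\mathbf y_{2n}$, converge to $\mathbf y^0=(Q(u_i))_i$.

Let $J(s)=\partial_{\mathbf y}\Delta_g(\mathbf y^0;s)$. Because $D(\mathbf u,\mathbf u;\cdot)\equiv0$, the dependence through $\theta(s,y_2)$ drops out, and
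$$J_i(s)=F'(y_i^0)\,\partial_{h_i}D\big(\mathbf u,\mathbf u;\theta(s,y_2^0)\big).$$
By Lemma 2(ii), $\Omega=\int_IJJ'\,ds$ is positive definite.

Lemma 1 gives $\Delta_{g_{1n}}(\mathbf y_{1n};s)=0$, and Lemma 3(iii) gives $|\Delta_{g_{1n}}(\mathbf y_{2n};s)|\le Kd_n$. By Lemma 3(i) and the mean value theorem,
$$\big|(J(s)+o(1))'(\mathbf y_{2n}-\mathbf y_{1n})\big|\le Kd_n$$
uniformly on $I$. Squaring and integrating gives $|\mathbf y_{2n}-\mathbf y_{1n}|=O(d_n)$, a contradiction.

(b) Take a smooth structure in the stated class, with measure $\Theta$. Over a small compact neighborhood $\mathcal V$ of $\overline{\mathcal W}$, its tables form a compact subset of $\mathcal T$, because the joint density is positive.

Let $\chi$ be a smooth cutoff with values in $[0,1]$ and compact support in $\mathcal T$, invariant under the symmetries in (1). Choose it equal to one near the segments that join these tables to the corresponding points $(u,v,uv)$. Approximate $\chi\,\partial_c\Theta+1-\chi$ in $C^2(\overline{\mathcal T})$ by a positive polynomial $\pi$, and make $\pi$ invariant by averaging. Then
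$$\Theta^\circ=\int_{uv}^c\pi(u,v,x)\,dx+\epsilon\beta$$
is a regular measure. It can be made arbitrarily $C^2$-close to $\Theta$ near the tables.

Let $C^\circ$ be its inverse in $c$, and set $q^\circ=C^\circ(p,F;\Theta(p,F,q))$. This function is $C^2$-close to $q$ on $\mathcal V$. Replace $q$ by $q+\zeta\,(q^\circ-q)$, where $\zeta$ is a smooth cutoff that equals one on $\overline{\mathcal W}$ and is supported in the interior of $\mathcal V$.

The change has compact support, so the marginal distributions are unchanged. It is $C^2$-small, so the joint density stays positive on $\mathcal V$. On $\mathcal W$ we have $\Theta^\circ(p,F,q^\circ)=\theta(s,y)$. The result is a nearby smooth structure with a regular measure and the same $p$, $F$ and $\theta$, so it belongs to the stated class. This proves density. Part (a) with $g_2=g_1$ gives identification on a neighborhood of each such structure. ∎

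### A.5 Proof of Theorem 4

Use Lemma 3 at $u^*=\tau$, $y^*=Q(\tau)$. At the base point, $ds_i/ds=1$ and $dz_{ij}/ds=-\partial_sp/\partial_zp$, which is nonzero because the density is positive. Shrink $\mathcal N$ so that $dz_{ij}/ds\neq0$ throughout. A design is sufficiently local if it uses this $\mathcal B$, has $u_i\in\mathcal P$ and $Q(u_i)$ interior to $\mathcal Y_0$, and has $(\mathbf u,\mathbf y^0,s)$ interior to $\mathcal N$ for all $s\in I$.

**Step 1 (Rates).** The kernel averages and their first derivatives are indexed by classes of VC type. The standard uniform bound for such averages (Einmahl and Mason, 2005) gives stochastic errors of order $\{\log n/(nb_n^{1+2j})\}^{1/2}$ for derivatives of order $j=0,1$. The biases are $O(b_n^4)$. Thus
$$\|\hat g-g\|_\infty=O_P(e_0),\quad e_0=n^{-2/5}\sqrt{\log n},\qquad\|\hat g-g\|_{C^1}=O_P(e_1),\quad e_1=n^{-1/5}\sqrt{\log n},$$
and $e_0e_1=o(n^{-1/2})$. The structure chosen in Step 2 of the algorithm has observables within $2\|\hat g-g\|_\infty+1/n$ of $g$. Theorem 3(a), applied to each $u_i$, gives $\check{\mathbf y}-\mathbf y^0=O_P(e_0)$.

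**Step 2 (Linearization).** By Lemma 3(i), $\hat\Delta$ is well defined with probability tending to one. Since $g$ is smooth, implicit differentiation gives $\partial_{\mathbf y}\hat\Delta(\mathbf y;s)=J(s)+O_P(e_1)$, uniformly on $I$ and on the segment from $\mathbf y^0$ to $\check{\mathbf y}$. Also $\hat\Delta(\mathbf y^0;s)=O_P(e_0)$ by Lemma 3(iii). Hence
$$\hat{\mathbf y}-\mathbf y^0=-\Omega^{-1}\int_IJ(s)\,\hat\Delta(\mathbf y^0;s)\,ds+O_P(e_0e_1).$$
The estimated and true solutions of (2) differ by $O_P(e_0)$. Expanding (2) around the true solution shows that, up to $O_P(e_0e_1)$, the gap $\hat\Delta(\mathbf y^0;s)$ is a linear combination of
$$(\hat p-p)(s_i(s),z_{ij}(s))\quad\text{and}\quad(\hat q-q)(s_i(s),y_i^0,z_{ij}(s)),$$
with coefficients continuous in $s$.

**Step 3 (Averaging).** As in Newey (1994), integration over the instrument restores the parametric rate. After the change of variable $z=z_{ij}(s)$, each term involving $q$ has the form
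$$\int\omega(z)\,(\hat q-q)(\sigma(z),y_i^0,z)\,dz,$$
where $\omega$ and $\sigma$ are continuous on a compact interval and $\omega=0$ outside it. Linearizing the ratio that defines $\hat q$ shows that, up to $O_P(e_0^2)$, this term is the sample mean of
$$\psi_n(W)=\int\frac{\omega(z)}{f(z)}\Big[G\Big(\frac{S-\sigma(z)}{b_n}\Big)G\Big(\frac{y_i^0-Y}{b_n}\Big)-q(\sigma(z),y_i^0,z)\Big]\frac1{b_n}k\Big(\frac{Z-z}{b_n}\Big)dz.$$
The functions $\psi_n$ are uniformly bounded and have mean $O(b_n^4)=o(n^{-1/2})$. They converge almost surely, and hence in $L^2$, to the mean-zero function
$$\frac{\omega(Z)}{f(Z)}\big[1\{S>\sigma(Z),\,Y\le y_i^0\}-q(\sigma(Z),y_i^0,Z)\big].$$
By Chebyshev's inequality, replacing $\psi_n$ by its limit changes the sample mean by $o_P(n^{-1/2})$. The terms involving $p$ are treated in the same way. Let $\psi$ be the sum of the limits, and apply the central limit theorem.

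Regularity of the measure entered only through Lemma 3(i) and (iii), the bound in Theorem 3(a), the nonsingularity of $\Omega$, and $dz_{ij}/ds\ne0$. All of these persist in a $C^1$ neighborhood, which proves the last statement. ∎
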